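# Approximation Schemes for Stateful Strategic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In stateful strategic regression, a principal commits to $T$ assessment rules over $n$ features, and a forward-looking agent divides his effort among $d$ actions whose effects accumulate. Harris, Heidari and Wu gave a randomized algorithm for the principal's problem when effort converts linearly into features and the set of incentivizable effort policies contains a ball. We remove the ball assumption and allow feature-wise concave conversions and decaying effort. Under their assumption, we compute an exact optimum in deterministic polynomial time. On every instance, in time $d^{1/\epsilon}$ times a polynomial, we find a linear policy that earns a $1-\epsilon$ fraction of the value of any strictly increasing policy, linear or not. Against all monotone policies, the same guarantee holds up to the payoff of $n+1$ rounds, whatever the horizon. Under standard complexity assumptions, both the exponent and the additive term are optimal up to constant factors. We also show that, contrary to earlier claims, the incentivizable set need not be convex and normalizing each rule loses generality. For normalized rules, approximation within $T^{1-\eta}$ is NP-hard, and we give an approximation scheme for agents who accept near-best responses.

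## 1 Introduction

Students, borrowers and employees are scored repeatedly, and they plan for it. Some ways of raising a score, such as learning the material, keep paying off in later assessments. Others help only once. An institution that announces its rules in advance can use this difference to steer effort, provided it can work out which sequence of rules to announce.

**The multi-round design problem.** Harris, Heidari and Wu [9] formalized this problem by adding an accumulating state to the model of Kleinberg and Raghavan [15]. Their main algorithmic result [9, Theorem 4.4] concerns linear effort conversions. It assumes that the set $\mathcal C$ of incentivizable effort policies contains a ball, and returns an $\epsilon$-optimal policy with high probability. The method is convex optimization over $\mathcal C$ [14], justified by the claim that $\mathcal C$ is always convex [9, Proposition 4.2]. The ball assumption turns out to be very restrictive, and without it convexity fails.

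**Example 1.1.** In the classroom example of [15], the features are a test score and a homework score. A unit of effort yields $(3,0)$ if spent cheating on the test, $(0,3)$ if spent cheating on the homework, and $(2,2)$ if spent studying. In the last round, the teacher can induce either kind of cheating by grading only one feature. She cannot induce a mixture of the two. That would require equal weights, and then studying is strictly better. Hence $\mathcal C$ is non-convex for every horizon.

**Summary of results and techniques.** We determine how well the principal's problem can be approximated with no assumption on $\mathcal C$. Let $\mathrm{OPT}$ be her optimum over all monotone policies, $\mathrm{OPT}_+$ her optimum over policies that strictly increase in every feature, and $\mathrm{OPT}_\Delta$ her optimum over linear rules whose weights sum to one in every round. Let $\lambda_{\max}$ bound her payoff in one round. All the algorithms below are deterministic.

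| Setting | Utility obtained | Time, up to a polynomial | Lower bound (Theorem 4.6) |
|---|---|---|---|
| Ball assumption of [9] | $\mathrm{OPT}$ | $1$ | |
| Every instance | $(1-\epsilon)\mathrm{OPT}_+$ | $d^{1/\epsilon}$ | exponent $\Omega(1/\epsilon)$ is needed |
| Every instance | $(1-\epsilon)\mathrm{OPT}-(n+1)\lambda_{\max}$ | $d^{1/\epsilon}$ | loss $\Omega(n)\lambda_{\max}$ is needed |
| Every instance | $(1-\epsilon)\mathrm{OPT}$ | $3^nd^{1/\epsilon}$ | ratio $T^{1-\eta}$ is NP-hard |
| Normalized rules, $\epsilon$-best responses | $(1-\epsilon)\mathrm{OPT}_\Delta$ | $d^{O(\epsilon^{-1}\log(2/\epsilon))}$ | with exact responses, ratio $T^{1-\eta}$ is NP-hard |

The first four rows also cover feature-wise concave conversions and discounted accumulation. Nonlinear conversions and discounting were both left open in [9].

Our main tool is a *reset*. Later rules affect the agent's present incentives only through a weighted sum of those rules. By giving up control of one round, the principal can point this sum in a direction of her choice, subject only to a condition on its support. The horizon therefore splits into short pieces that can be optimized separately.

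### 1.1 Related work

Kleinberg and Raghavan [15] show that in one round linear rules are as powerful as monotone ones, and that incentivizability depends only on the support of the effort profile. They also prove NP-hardness for concave objectives. Our objective is linear, so one round is easy and the difficulty comes from the horizon. Theorem 3.2 adapts the duality arguments of [15, 9], and its statement about efficient policies is the classical weighting theorem of multiobjective linear programming [13]. Linear optimization over the efficient set of a general multiobjective linear program is NP-hard [16].

Alon et al. [3] and Ahmadi et al. [1] study the complexity of one-round design for many agents. Huang, Alkarmi and Liu [11, 12] study repeated classification with depreciating skills, where the principal chooses a ladder of thresholds. To our knowledge, [9] gives the only previous algorithm for the problem considered here.

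We borrow three general ideas. Solving one linear program per follower strategy is due to Conitzer and Sandholm [6]. Discarding the cheapest residue class is the shifting technique of Baker [4] and Hochbaum and Maass [10]. Relaxing incentive constraints to avoid hardness follows Dütting, Roughgarden and Talgam-Cohen [8].

## 2 Problem formulation

We write $x(k)$ for the $k$th coordinate of a vector, $|x|$ for its $\ell_1$ norm, $b_k$ for a standard basis vector, and $\Delta^n$ for the probability simplex in $\mathbb R^n$. Vector inequalities are coordinatewise.

The principal announces rules $f_1,\dots,f_T:\mathbb R^n\to\mathbb R$. The agent then picks an *effort policy* from
$$E=\{e=(e_1,\dots,e_T): e_t\in\mathbb R^d_+,\ |e_t|\le 1\}.$$

**Definition 2.1 (Monotone rules).** A rule $f$ is *monotone* if it is nondecreasing and, at each point $o$, there is a coordinate $k$ with $f(o+cb_k)>f(o)$ for all $c>0$. It is *linear* if $f(o)=\theta\cdot o$ with $\theta\in\mathbb R^n_+\setminus\{0\}$, and *normalized* if moreover $\theta\in\Delta^n$.

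**States and features.** Effort determines the state $s_t$ and the observed features $o_t$ through
$$s_t=s_0+\Omega\sum_{i<t}\gamma^{t-1-i}e_i,\qquad z_t(e)=W(s_t+e_t),\qquad o_t(k)=g_k\big(z_t(e)(k)\big).$$
Here $s_0\ge0$, $\Omega\in\mathbb R_+^{d\times d}$ and $\gamma\in(0,1]$. The matrix $W\in\mathbb R_+^{n\times d}$ has no zero row, so every feature responds to some action. As in [15], each $g_k:\mathbb R_+\to\mathbb R$ is concave, differentiable and strictly increasing. In particular $g_k'>0$.

The conversion is *linear* if every $g_k$ is the identity. The algorithm of [9] is for linear conversions with $\gamma=1$. We speak of the *basic model* if, in addition, $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_d)$ with $\omega_j\in[0,1]$ and $W$ is scaled to have entries in $[0,1]$.

**Utilities.** The agent maximizes $\sum_t f_t(o_t)$. As in [9], he breaks ties in the principal's favor. The principal receives $U(e)=\sum_t\lambda\cdot e_t$, where $\lambda\in\mathbb R^d_+$ and $\lambda_{\max}=\max_j\lambda_j$.

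**Running times.** The instance size $I$ is $T$ plus the bit length of the rational data $W,\Omega,\gamma,\lambda$. For nonlinear conversions, our algorithms additionally evaluate formula (2) below once, which takes $nT$ derivative evaluations.

## 3 Equilibrium characterization

**Definition 3.1 (Incentivizable and efficient policies).** An effort policy is *incentivizable* if it is a best response to some sequence of monotone rules. We write $\mathcal C$ for the set of these policies. An effort policy is *efficient* if no other one makes every feature in every round at least as large and one of them larger.

A *weight sequence* is a tuple $x=(x_1,\dots,x_T)$ of nonzero vectors in $\mathbb R^n_+$. Its *future weights* $h_t$ and its *gains* $u$ are defined by
$$h_T=0,\qquad h_{t-1}=x_t+\gamma h_t,\qquad u(x_t,h_t)=W^\top x_t+\Omega^\top W^\top h_t\in\mathbb R^d. \tag{1}$$
We say that $x$ *induces* $e$ if each $e_t$ lies in $\Delta^d$ and is supported on $\arg\max_j u_j(x_t,h_t)$.

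**Theorem 3.2.** An effort policy $e$ is incentivizable if and only if some weight sequence $x$ induces it. It is efficient if and only if such an $x$ can be chosen with all entries positive. If $x$ induces $e$, then $e$ is a best response to the linear rules
$$\theta_t(k)=x_t(k)\,/\,g_k'\big(z_t(e)(k)\big). \tag{2}$$

The proof is in Appendix A. Since (1) does not involve $g$, it suffices to search over weight sequences. Optima are attained at *pure* effort policies, which use a single action in each round.

Best responses to rules that strictly increase in every feature are efficient. By Theorem 3.2, every efficient policy arises this way. Thus $\mathrm{OPT}_+$ is the maximum of $U$ over efficient policies. Moreover, every effort policy is weakly dominated in features by an efficient one. So the principal can exceed $\mathrm{OPT}_+$ only if the agent breaks a tie in favor of Pareto-inferior features.

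### 3.1 Normalization and convexity are real restrictions

The problem statement in [9] normalizes each rule, and linear rules are asserted there to be without loss of generality. However, the dual variables that serve as rules in that paper need not have equal norms, and rescaling rounds separately changes incentives.

**Proposition 3.3.** For every $T$ there is an instance with $\mathrm{OPT}_\Delta=0$ and $\mathrm{OPT}_+\ge T-1$.

*Proof.* Take a linear conversion with $n=1$, $W=(T+1,\ 1)$, $\Omega=\operatorname{diag}(0,1)$, $\gamma=1$ and $\lambda=(0,1)$. Under the only normalized policy, action 1 gains $T+1$ and action 2 gains at most $T$. If instead $x_T=T+1$ and $x_t=1$ for $t<T$, action 2 gains at least $T+2$ in every round $t<T$. ∎

We therefore treat both versions of the problem. For linear conversions, let $\mathcal C_\Delta$ be the set of best responses to normalized policies. Write $\Delta(A)$ for the face of $\Delta^d$ spanned by a set $A$ of actions.

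**Proposition 3.4.** The following are equivalent:

- (a) $\mathcal C$ contains a ball of positive radius in its affine hull;
- (b) $\mathcal C$ is convex;
- (c) $\mathcal C=\prod_t\Delta(A_t)$ for some sets $A_t\subseteq[d]$.

The same holds for $\mathcal C_\Delta$.

See Appendix A for the proof. The algorithm of [9] works in dimension $T(d-1)$. A ball of that dimension forces $\mathcal C=(\Delta^d)^T$, so that every full-budget effort policy is incentivizable. The gap in the convexity proof of [9] is the inference that a policy dominating the average of two policies must dominate one of them.

## 4 Equilibrium computation

**Overview.** We give up one round in every $L\approx1/\epsilon$, solve the pieces in between by enumeration, and use the discarded rounds to join the solutions. The only obstacle to joining them is that the support of $h_t$ cannot shrink as $t$ decreases. We therefore record supports.

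**Definition 4.1 (Blocks).** A *block* of length $m\ge0$ consists of nonzero vectors $\bar x_1,\dots,\bar x_m\in\mathbb R^n_+$ and a vector $\bar h_m\in\mathbb R^n_+$. Set $\bar h_{i-1}=\bar x_i+\gamma\bar h_i$. The block *induces* a word $w=j_1\cdots j_m\in[d]^m$ if
$$u_{j_i}(\bar x_i,\bar h_i)\ge u_j(\bar x_i,\bar h_i)\qquad\text{for all } i\in[m],\ j\in[d]. \tag{3}$$
For $P\subseteq Q\subseteq[n]$, it has *type* $(P,Q)$ if $\operatorname{supp}\bar h_m=P$ and $\operatorname{supp}\bar x_i\subseteq Q$ for all $i$. The *value* of $w$ is $\lambda(w)=\sum_i\lambda_{j_i}$.

These conditions are invariant under positive scaling, so we may require $|\bar x_i|\ge1$ for all $i$ and $\bar h_m(k)\ge1$ for $k\in P$. Whether some block of type $(P,Q)$ induces $w$ is then a linear feasibility problem, which we call $\mathrm{LP}(w,P,Q)$. Let $\operatorname{val}(m,P,Q)$ be the largest value of a word of length $m$ for which it is feasible.

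**Lemma 4.2 (Reset).** Suppose $x_{t+1},\dots,x_T$ are fixed and $\operatorname{supp}h_t\subseteq P\ne\emptyset$. Let a block of type $(P,Q)$ and length $m<t$ induce $w$. Then one can choose $x_{t-m},\dots,x_t$ so that $w$ is induced in rounds $t-m,\dots,t-1$ and $\operatorname{supp}h_{t-m-1}\subseteq Q$. The gains after round $t$ are unchanged.

*Proof.* Let $c\geq 1$ be the least power of two with $(c-1)\bar h_m\ge h_t$. It exists by the support condition. Put
$$x_t=c\,\bar h_m-\gamma h_t,\qquad x_{t-m-1+i}=c\,\bar x_i\quad(1\le i\le m).$$
Then $x_t\ge\bar h_m$, so $x_t$ is nonnegative and nonzero. By (1), $h_{t-1}=c\bar h_m$, and hence $h_{t-m-1+i}=c\bar h_i$ for $0\le i\le m$. The gains in the block's rounds are thus $c$ times those in (3), and $\operatorname{supp}\bar h_0\subseteq Q$. Finally, the gains in a round do not depend on earlier weights. ∎

**Algorithm 1 (Assessment by blocks).** The input includes $\epsilon$ and a family $\mathcal P$ of nonempty subsets of $[n]$.

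1. Set $L=\min\{\lceil1/\epsilon\rceil,\,T+1\}$. Compute $\operatorname{val}(m,P,Q)$ and a block attaining it for all $m<L$, $P\in\mathcal P\cup\{\emptyset\}$ and $Q\in\mathcal P$ with $P\subseteq Q$.
2. For each residue $r$ modulo $L$, let $t_1>\dots>t_q$ be the rounds congruent to $r$. Put $t_0=T+1$, $t_{q+1}=0$ and $m_\ell=t_\ell-t_{\ell+1}-1$. By dynamic programming, maximize
$$\sum_{\ell=0}^q\operatorname{val}(m_\ell,P_\ell,P_{\ell+1}) \tag{4}$$
over chains $\emptyset=P_0\subseteq P_1\subseteq\dots\subseteq P_{q+1}$ with $P_1,\dots,P_{q+1}\in\mathcal P$.
3. Take the best residue and chain. Place block $0$ in the last $m_0$ rounds. For $\ell=1,\dots,q$, attach block $\ell$ by a reset in round $t_\ell$.
4. Let $e$ follow the blocks' words, with any action of largest gain in each reset round. Return $e$ and the rules (2).

**Theorem 4.3 (Near-optimal assessment policy).** For every instance and every $\epsilon\in(0,1)$, one can deterministically compute a linear assessment policy and an exact best response $e$ with any of the following guarantees.

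1. $U(e)\ge(1-\epsilon)\mathrm{OPT}_+$, in time $d^{1/\epsilon}\operatorname{poly}(I)$.
2. $U(e)\ge(1-\epsilon)\mathrm{OPT}$, in time $3^nd^{1/\epsilon}\operatorname{poly}(I)$.
3. $U(e)\ge(1-\epsilon)\mathrm{OPT}-(n+1)\lambda_{\max}$, in time $d^{1/\epsilon}\operatorname{poly}(I)$.
4. $U(e)=\mathrm{OPT}$, in time $\operatorname{poly}(I)$, if $\mathcal C$ satisfies the conditions of Proposition 3.4.

Part 4 covers every instance to which [9, Theorem 4.4] applies, with no error, no randomness and no dependence on the ball's radius. Part 3 shows that once $T\ge(n+1)/\epsilon$, the optimal payoff per round can be attained to within $2\epsilon\lambda_{\max}$ on every instance.

*Proof sketch.* Some residue class carries at most an $\epsilon$ fraction of the optimum, and deleting it cuts an optimal weight sequence into blocks. This gives part 1 with $\mathcal P=\{[n]\}$, and part 2 with $\mathcal P$ the family of all nonempty sets. For part 3, we also delete the at most $n$ rounds in which the support grows, and then repeat a single block that preserves its support. For part 4, each round's action can be chosen separately. Appendix B has the full proof.

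The additive term disappears if the agent tolerates an exponentially small loss.

**Corollary 4.4.** Let the conversion be linear and let $\delta\in(0,1)$ be a power of $1/2$. In time $d^{1/\epsilon}\operatorname{poly}(I,\log(1/\delta))$ one can compute a linear policy and a pure effort policy $e$ with $U(e)\ge(1-\epsilon)\mathrm{OPT}$, such that the action in each round gains at least $1-\delta$ times the largest gain in that round.

### 4.1 What if every rule must be normalized?

Resets are unavailable for normalized rules. In the basic model, the gains in round $t$ under such rules lie in $[0,T-t+1]$. We call $e\in(\Delta^d)^T$ an *$\epsilon$-best response* if every action it uses in round $t$ gains within $\epsilon(T-t+1)$ of the maximum.

**Theorem 4.5 (Normalized policies).**

1. For linear conversions, one can compute in polynomial time a normalized policy and an exact best response of value at least $\mathrm{OPT}_\Delta/T$. If $\mathcal C_\Delta$ satisfies the conditions of Proposition 3.4, the value is $\mathrm{OPT}_\Delta$.
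2. In the basic model, one can compute in time $d^{O(\epsilon^{-1}\log(2/\epsilon))}\operatorname{poly}(I)$ a normalized policy and an $\epsilon$-best response of value at least $(1-\epsilon)\mathrm{OPT}_\Delta$.

*Proof sketch.* Far from the end of the horizon, gains change slowly relative to their range, so one action can serve a whole interval. The last $O(1/\epsilon)$ actions are enumerated. The other rounds among the last $\epsilon T$ can be ignored, because a constant policy nearly induces the best of their actions in all earlier rounds. See Appendix C.

### 4.2 Can the guarantees be improved?

Below, ETH is the Exponential Time Hypothesis and $f$ is any computable function.

**Theorem 4.6 (Lower bounds).** The following hold already in the basic model with $\omega_j\in\{0,\frac12,1\}$ and $\lambda_j\in\{0,1\}$.

1. Under ETH, no algorithm finds $e\in\mathcal C$ with $U(e)\ge(1-\epsilon)\mathrm{OPT}_+$ in time $f(\epsilon)I^{o(1/\epsilon)}$. Unless $\mathrm P=\mathrm{NP}$, none does so in time $\operatorname{poly}(I,1/\epsilon)$.
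2. For every $\eta>0$, it is NP-hard to approximate either $\mathrm{OPT}$ or $\mathrm{OPT}_\Delta$ within a factor $T^{1-\eta}$.
3. There are constants $\epsilon,c>0$ for which it is NP-hard to find $e\in\mathcal C$ with $U(e)\ge(1-\epsilon)\mathrm{OPT}-cn\lambda_{\max}$.
4. Under ETH, the guarantee of Theorem 4.5(2) cannot be achieved in time $f(\epsilon)I^{o(1/\sqrt\epsilon)}$.

*Proof sketch.* Given a graph, we create a feature and a desirable action for each vertex $v$. Competing actions ensure that $v$ is induced only if the current rule concentrates on $v$, while later rules put little weight on $v$ and its neighbors. The induced vertices are then distinct and independent. See Appendix D.

## 5 Concluding discussion

The principal's problem is not convex, but it admits an approximation scheme once she may weight the rounds. Against strictly increasing policies, the exponent of our scheme is optimal up to a constant factor under ETH. Several questions remain.

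**Size of the weights.** Our weights have polynomial bit length, but early rounds may weigh exponentially more than late ones. Theorem 4.6 shows that equal weights make the problem inapproximable. We do not know what is possible in between.

**Normalized rules.** The best exponent for Theorem 4.5(2) lies between $\epsilon^{-1/2}$ and $\epsilon^{-1}\log(2/\epsilon)$, and we have not closed this gap.

**Other conversions.** We allow each feature to be a concave function of one linear form, with a common decay rate. General concave conversions and action-specific decay rates are not covered.

## A Proofs for the equilibrium characterization

### A.1 Proof of Theorem 3.2

By (1), $h_t=\sum_{i>t}\gamma^{i-t-1}x_i$. Exchanging the order of summation gives, for $a\in E$,
$$\sum_t x_t\cdot z_t(a)=\sum_t x_t\cdot Ws_0+\sum_t u(x_t,h_t)\cdot a_t. \tag{5}$$
The largest gain in each round is positive, because $x_t\neq0$ and $W$ has no zero row. Hence $x$ induces $e$ exactly when $e$ maximizes (5) over $E$.

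Suppose $x$ induces $e$, and define $\theta$ by (2). By concavity, every $a\in E$ satisfies
$$\sum_t\theta_t\cdot\big(o_t(a)-o_t(e)\big)\le\sum_t x_t\cdot\big(z_t(a)-z_t(e)\big)\le0.$$
So $e$ is a best response to $\theta$. If $x$ is positive, then so is $\theta$, and $e$ is efficient.

Conversely, let $e$ be a best response to monotone rules $f_t$. Choose a coordinate $k_t$ in which $f_t$ strictly increases at $o_t(e)$, and put $c_t=b_{k_t}$. Then $e$ is optimal for the linear program
$$\max\Big\{\sum_t c_t\cdot z_t(a)\ :\ a\in E,\ z_t(a)\ge z_t(e)\text{ for all }t\Big\}. \tag{6}$$
Indeed, a better feasible point would lower no feature and would raise feature $k_t$ in some round $t$. It would therefore raise the agent's score.

By linear programming duality, there are $\mu_t\ge0$ such that $e$ maximizes $\sum_t(c_t+\mu_t)\cdot z_t(a)$ over all of $E$. The weight sequence $x_t=c_t+\mu_t$ therefore induces $e$.

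If $e$ is efficient, it is optimal for (6) with every $c_t$ equal to the all-ones vector $\mathbf 1$. The same argument then gives a positive $x$. ∎

### A.2 Proof of Proposition 3.4

The policies induced by $x$ form the face $\prod_t\Delta(\arg\max_j u_j(x_t,h_t))$ of the polytope $(\Delta^d)^T$. Thus $\mathcal C$ is a finite union of such faces.

Under (a), one of these faces, $F$, has the same dimension as $\operatorname{aff}\mathcal C$, since finitely many lower-dimensional sets cannot cover a ball. Then
$$\mathcal C\subseteq\operatorname{aff}F\cap(\Delta^d)^T=F,$$
which gives (c). Clearly (c) implies (b). A nonempty convex set has nonempty relative interior, so (b) implies (a).

For $\mathcal C_\Delta$, apply the same argument to weight sequences with $|x_t|=1$. ∎

## B Proofs of Theorem 4.3 and Corollary 4.4

Let $e^*$ be a pure effort policy attaining the relevant benchmark. Let $x^*$ induce it, with future weights $h^*$. For part 1 we take $x^*$ positive. Since $\gamma>0$,
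$$\operatorname{supp}h^*_{t-1}=\bigcup_{i\ge t}\operatorname{supp}x^*_i. \tag{7}$$

There is a residue $r^*$ modulo $L$ whose rounds contribute at most $\epsilon U(e^*)$. If $L\ge1/\epsilon$, this follows by averaging. Otherwise $L=T+1$, and the class of $0$ contains no round.

### B.1 Parts 1 and 2

Run Algorithm 1 with $\mathcal P=\{[n]\}$ for part 1, and with all nonempty subsets of $[n]$ for part 2.

*Feasibility.* Block $0$ has type $(\emptyset,P_1)$, which agrees with $h_T=0$. Once it is placed, $\operatorname{supp}h_{t_1}\subseteq P_1$. Inductively, Lemma 4.2 applies in round $t_\ell$ and gives $\operatorname{supp}h_{t_{\ell+1}}\subseteq P_{\ell+1}$. The resulting weight sequence induces $e$, so $e$ is a best response to (2). Because $\lambda\ge0$, the utility $U(e)$ is at least (4).

*Value.* Consider the residue $r^*$. Set $P_\ell=\operatorname{supp}h^*_{t_\ell-1}$ for $0\le\ell\le q$, and $P_{q+1}=[n]$. By (7), this is a chain with $P_0=\emptyset$ and all other members nonempty. If $x^*$ is positive, those members all equal $[n]$. So the chain is admissible in both parts.

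The weights $x^*_t$ with $t_{\ell+1}<t<t_\ell$, together with $h^*_{t_\ell-1}$, form a block of type $(P_\ell,P_{\ell+1})$. It induces the actions of $e^*$ in those rounds. Hence (4) is at least $(1-\epsilon)U(e^*)$.

*Running time.* Every $m_\ell$ is at most $L-1<1/\epsilon$, so there are at most $Ld^{1/\epsilon}$ words to test. The number of pairs $(P,Q)$ is two in part 1 and at most $3^n$ in part 2. Each linear program has polynomial size, and each stage of the dynamic program scans the pairs once.

It remains to bound the numbers produced by the resets. We use vertex solutions of the linear programs. These have polynomial bit length, so their nonzero entries, and those of $\bar h_0$, lie in $[2^{-p},2^p]$ for some $p=\operatorname{poly}(I)$. After a block is placed with multiplier $c$, the future weight is exactly $c\bar h_0$. The next multiplier is therefore at most $2(1+2^{2p}c)$. There are at most $T$ resets, so all multipliers have $O(pT)$ bits. ∎

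### B.2 Part 3

Call a block *closed* if it has type $(P,P)$ for some nonempty $P$. Define
$$\rho=\max\Big\{\frac{\lambda(w)}{m+1}\ :\ 0\le m<L,\ w\in[d]^m\text{ is induced by a closed block}\Big\}.$$

*Computing $\rho$.* If $\mathrm{LP}(w,P,P)$ is feasible, it has a vertex, because it lies in the nonnegative orthant. By Cramer's rule, the coordinates of that vertex are at most a computable number $M=2^{\operatorname{poly}(I)}$ that does not depend on $w$ or $P$. Since $\bar h_m\ge1$ on $P$ and each $\bar x_i$ vanishes outside $P$, the vertex satisfies (3) together with
$$|\bar h_m|\ge1,\qquad |\bar x_i|\ge1,\qquad \bar x_i\le M\bar h_m\quad(1\le i\le m). \tag{8}$$
Conversely, every nonnegative solution of (3) and (8) is a closed block. So one linear program per word suffices, and we find $\rho$ and a block attaining it in time $d^{1/\epsilon}\operatorname{poly}(I)$.

*Bounding the optimum.* Mark each round $t$ with $\operatorname{supp}x^*_t\not\subseteq\operatorname{supp}h^*_t$. By (7) there are at most $n$ such rounds, and $T$ is one of them. Also mark the rounds congruent to $r^*$.

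Consider a maximal run of unmarked rounds, of length $m$ and ending in round $t$. Then $m<L$ and $t<T$, so $P=\operatorname{supp}h^*_t$ is nonempty. By backward induction, throughout the run the future weight has support $P$ and the current weight has support inside $P$. The run is thus a closed block, and its value is at most $\rho(m+1)$.

Each run is followed by its own marked round, so the numbers $m+1$ sum to at most $T$. Therefore
$$(1-\epsilon)\mathrm{OPT}-n\lambda_{\max}\le\rho T. \tag{9}$$

*Constructing the policy.* Let a word $w$ of length $m$ attain $\rho$, with a block of type $(P,P)$. Form the periodic string $w\star w\star\cdots$, where the symbol $\star$ has value zero. The windows of length $T-1$ starting at its first $m+1$ positions have average value $\rho(T-1)$. Assign the best of them to rounds $1,\dots,T-1$, and assign $\star$ to round $T$.

The maximal $\star$-free run before each $\star$ is a contiguous, possibly empty, subword of $w$. It is induced by the corresponding part of the block. That part again has type $(P,P)$, because every $\bar h_i$ has support $P$.

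Starting from $h_T=0$ and moving backward, apply Lemma 4.2 in every $\star$ round. Choose any action of largest gain in those rounds, and output (2). Bit lengths are bounded as in B.1. The resulting utility is at least $\rho(T-1)\ge\rho T-\lambda_{\max}$, and (9) completes the proof. ∎

### B.3 Part 4

Write $\mathcal C=\prod_t\Delta(A_t)$. An action $j$ belongs to $A_t$ exactly when some weight sequence gives it the largest gain in round $t$. After scaling so that $|x_i|\ge1$ for all $i$, this is a linear feasibility problem. So $Td$ linear programs determine all the sets $A_t$.

Choose $j_t\in A_t$ with $\lambda_{j_t}$ largest. The pure policy $j_1\cdots j_T$ lies in $\mathcal C$ and maximizes $U$ there. A solution of $\mathrm{LP}(j_1\cdots j_T,\emptyset,[n])$ induces it. ∎

### B.4 Proof of Corollary 4.4

Replace (3) by $u_{j_i}\ge(1-\delta)u_j$, and run Algorithm 1 with $\mathcal P=\{[n]\}$. The new constraints are still linear and homogeneous, so Lemma 4.2 holds with the same proof.

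Let $e^*$ attain $\mathrm{OPT}$. The largest gain in each round is positive, so $x^*$ satisfies the relaxed constraints for $e^*$ strictly. It still satisfies them after a small positive constant is added to every entry. The argument of B.1 applies to this positive sequence. ∎

## C Proof of Theorem 4.5

### C.1 Exact best responses

Use the linear programs of B.3 with $|x_i|=1$. They find all pairs $(t,j)$ such that some normalized policy induces $j$ in round $t$. Take such a pair with $\lambda_j$ largest. Its policy earns at least $\lambda_j\ge\mathrm{OPT}_\Delta/T$.

Also test the word formed by the best inducible action in each round, and return its policy instead if the test succeeds. This word is optimal whenever it is feasible, and it is feasible if $\mathcal C_\Delta$ is a product of faces. ∎

### C.2 Approximate best responses

Index the rounds by $k=T-t\in\{0,\dots,T-1\}$, written as a superscript, and let $W_j$ be column $j$ of $W$. For a normalized policy,
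$$h^k=x^0+\dots+x^{k-1},\qquad u^k_j=W_j\cdot x^k+\omega_jW_j\cdot h^k.$$
Hence
$$|u^k_j-u^{k'}_j|\le1+|k-k'|. \tag{10}$$

*The algorithm.* Put $K=\lceil4/\epsilon\rceil$, $a_0=\max\{K,\lfloor\epsilon T\rfloor\}$ and $a_{i+1}=a_i+\lceil\epsilon a_i/4\rceil$. The *cells* are the singletons $\{k\}$ with $k<K$ and the intervals $[a_i,a_{i+1})$, all restricted to $k<T$. The rounds in $F=[K,a_0)$ belong to no cell, and $|F|\le\epsilon T$. Since $a_0\ge\epsilon T/2$ and $a_{i+1}\ge(1+\epsilon/4)a_i$, there are $O(\epsilon^{-1}\log(2/\epsilon))$ nonempty cells.

Enumerate all ways of labeling each cell with one action. A labeling is *feasible* if some normalized policy satisfies
$$u^k_j\ge u^k_{j'}-\epsilon(k+1)$$
for every round $k$ in a cell with label $j$, and every action $j'$. This is a linear feasibility problem. Let $V$ be the largest total payoff, over rounds in cells, of a feasible labeling. Return that labeling and its policy, with exact best responses in $F$. The utility is at least $V$.

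*First bound on $V$.* Fix an optimal normalized policy and a pure best response attaining $\mathrm{OPT}_\Delta$. Let $\nu$ be the largest payoff it earns in a round of $F$, with $\nu=0$ if $F$ is empty. Label each cell with the most valuable action played in it.

On singletons this label is an exact best response. On $[a_i,a_{i+1})$ it is a best response in some round. By (10), its shortfall in any round $k$ of that cell is at most
$$2(1+\epsilon a_i/4)\le\epsilon a_i\le\epsilon k,$$
where we used $a_i\ge4/\epsilon$. So the labeling is feasible, and $V\ge\mathrm{OPT}_\Delta-\epsilon T\nu$.

*Second bound on $V$.* Suppose $F\ne\emptyset$, so that $a_0\le\epsilon T$. Let action $j$, played in round $k_0\in F$, have $\lambda_j=\nu$. Put $p=h^{k_0}/k_0\in\Delta^n$. Optimality of $j$ in round $k_0$ gives, for every $j'$,
$$(\omega_{j'}W_{j'}-\omega_jW_j)\cdot p\le1/k_0\le\epsilon/4.$$
Under the constant policy $p$, the shortfall of $j$ in a round $k\ge K$ is therefore at most $1+\epsilon k/4\le\epsilon k$. Label all intervals with $j$, and label the singletons with exact best responses to this constant policy. This labeling is feasible, so $V\ge(1-\epsilon)T\nu$. The same inequality is trivial if $F=\emptyset$.

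Together, the two bounds give
$$\mathrm{OPT}_\Delta\le V+\frac{\epsilon}{1-\epsilon}V=\frac V{1-\epsilon}.\qquad∎$$

## D Proof of Theorem 4.6

Let $\alpha$ be the independence number of a graph $G$ on $N$ vertices. We use three known results.

- **(H1)** Deciding whether $\alpha\ge K$ is NP-hard. Under ETH it cannot be done in time $f(K)N^{o(K)}$ for any computable $f$ [5; 7, Chapter 14].
- **(H2)** For each $\eta>0$, approximating $\alpha$ within $N^{1-\eta}$ is NP-hard [17].
- **(H3)** For some $\epsilon_0>0$, finding an independent set of size at least $(1-\epsilon_0)\alpha$ is NP-hard on graphs of maximum degree three [2].

### D.1 The construction

Fix an integer $R\ge2$ and $\tau\in\{0,\frac14\}$, and put $D=R+3-\tau$. There is one feature per vertex and one extra feature $0$, so $n=N+1$. Let $\Gamma(v)$ be the set of neighbors of $v$. Let $a_v\in\mathbb R^n$ equal $2$ at $v$, $0$ on $\Gamma(v)$, and $1$ elsewhere.

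Write $y_t=x_t+h_t$. The $d=2N+2$ actions are as follows.

| Action | Column of $W$ | $\omega$ | $\lambda$ | Gain in round $t$ |
|---|---|---|---|---|
| target $v$, for each vertex $v$ | $2a_v/D$ | $1/2$ | $1$ | $a_v\cdot(x_t+y_t)/D$ |
| decoy | $\mathbf 1$ | $0$ | $0$ | $\lvert x_t\rvert$ |
| decoy | $\mathbf 1/R$ | $1$ | $0$ | $\lvert y_t\rvert/R$ |
| decoy, for each vertex $v$ | $b_v$ | $1$ | $0$ | $y_t(v)$ |

All entries of $W$ lie in $[0,1]$. Let $\phi_t>0$ be the largest gain in round $t$. The decoys give
$$|x_t|\le\phi_t,\qquad|y_t|\le R\phi_t,\qquad y_t(v)\le\phi_t\ \text{ for every vertex }v. \tag{11}$$

Fix a tolerance $\delta\ge0$, which is zero except in D.4, and put $\beta=\tau+(R+3)\delta$. Say that round $t$ *admits* $v$ if target $v$ gains at least $(1-\delta)\phi_t$ in that round.

**Lemma D.1.** If round $t$ admits $v$, then $x_t(v)\ge(1-\beta)\phi_t$ and $|y_t|\ge(R-\beta)\phi_t$. If, in addition, a later round $t'$ admits some $v'\in\Gamma(v)\cup\{v\}$, then
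$$(1-\beta)\phi_{t'}\le\beta\phi_t. \tag{12}$$

*Proof.* We have $a_v\cdot(x_t+y_t)\ge(1-\delta)D\phi_t\ge(R+3-\beta)\phi_t$. Expanding $a_v$ and rearranging gives
$$(\phi_t-|x_t|)+(\phi_t-x_t(v))+(R\phi_t-|y_t|)+(\phi_t-y_t(v))+\sum_{k\in\Gamma(v)}\big(x_t(k)+y_t(k)\big)\le\beta\phi_t.$$
By (11), every term on the left is nonnegative, so each is at most $\beta\phi_t$. This proves the first two claims.

It also gives $h_t(k)\le y_t(k)\le\beta\phi_t$ for $k\in\Gamma(v)$, and
$$h_t(v)=y_t(v)-x_t(v)\le\phi_t-x_t(v)\le\beta\phi_t.$$
Hence $(1-\beta)\phi_{t'}\le x_{t'}(v')\le h_t(v')\le\beta\phi_t$. ∎

Consequently, if (12) fails for every pair of rounds that admit vertices, then choosing one admitted vertex from each such round gives distinct, pairwise nonadjacent vertices.

**Lemma D.2.** Let $\tau=\frac14$ and $R=11K$. Let $v_1,\dots,v_i$ be distinct independent vertices, with $i\le K$. If $x_t=b_{v_i}$ and $h_t=(R-1)b_0+\sum_{l<i}b_{v_l}$, then target $v_i$ gains strictly more than every decoy.

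*Proof.* The target gains $(R+i+2)/(R+\frac{11}4)$, and the best decoy gains $(R+i-1)/R$. The claim follows from
$$R(R+i+2)-(R+i-1)\big(R+\tfrac{11}4\big)=\tfrac14\big(R-11(i-1)\big)>0.\qquad∎$$

### D.2 Strictly increasing policies

Given $K\le N$, take $\tau=\frac14$, $R=11K$ and $T=K+1$.

Suppose $\alpha\ge K$, with independent vertices $v_1,\dots,v_K$. Put $x_T=(R-1)b_0$ and $x_{T-i}=b_{v_i}$. By Lemma D.2, a target strictly beats all decoys in each of the first $K$ rounds. This remains true after a small positive constant is added to every weight. So $\mathrm{OPT}_+\ge K$.

Conversely, suppose $\mathrm{OPT}>K-1$. The optimum is attained by a pure policy, so at least $K$ rounds admit a vertex. Round $T$ admits none, because $|y_T|=|x_T|\le\phi_T$ would contradict Lemma D.1. So rounds $1,\dots,K$ all do. For these rounds,
$$|y_{t+1}|=|h_t|=|y_t|-|x_t|\ge\big(R-\tfrac54\big)\phi_t\ge9K\phi_t.$$
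It follows that $|y_t|\le|y_{t+1}|+\phi_t\le(1+\frac1{9K})|y_{t+1}|$. For $t<t'\le K$ we obtain
$$9K\phi_t\le|y_t|\le\exp(1/9)\,|y_{t'}|\le11K\exp(1/9)\,\phi_{t'},$$
so $\phi_t<2\phi_{t'}$. With $\beta=\frac14$, inequality (12) would require $\phi_t\ge3\phi_{t'}$. Hence $\alpha\ge K$.

Now set $\epsilon=1/(K+1)$, so that $(1-\epsilon)K>K-1$. Any $e\in\mathcal C$ with $U(e)\ge(1-\epsilon)\mathrm{OPT}_+$ has $U(e)>K-1$ if and only if $\alpha\ge K$. The instance has size polynomial in $N$, so (H1) gives part 1.

### D.3 All monotone policies

Take $\tau=0$, $R=2$ and $T=N+1$. Then $\beta=0$, and (12) always fails. Every $e\in\mathcal C$ therefore yields an independent set of size at least $U(e)$.

Conversely, given independent vertices $v_1,\dots,v_\alpha$, put $x_T=b_0$ and $x_{T-i}=2^{i-1}b_{v_i}$. Choose any remaining weights arbitrarily. In round $t=T-i$, with $c=2^{i-1}$, we have $|x_t|=c$, $|y_t|=2c$, and $y_t(v)\le c$ for all vertices $v$. Each decoy gains at most $c$. Each target gains at most $(2c+3c)/5=c$, with equality for $v_i$. Thus $\mathrm{OPT}=\alpha$, and (H2) gives part 2 for $\mathrm{OPT}$.

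If $G$ has maximum degree three, then $\alpha\ge N/4\ge n/8$. Hence
$$\Big(1-\frac{\epsilon_0}2\Big)\mathrm{OPT}-\frac{\epsilon_0}{16}\,n\ge(1-\epsilon_0)\alpha,$$
and (H3) gives part 3.

### D.4 Normalized policies

Given $K\le N$, take $\tau=\frac14$, $R=11K$, $T=12K$ and
$$\epsilon=\frac1{12\,T(R+3)}=\Theta(K^{-2}).$$

Let $v_1,\dots,v_m$ be independent, with $m=\min\{\alpha,K\}$. Use the rule $b_0$ in the last $R-1$ rounds. Moving backward, use $b_{v_1},\dots,b_{v_m}$ in the preceding $m$ rounds, and arbitrary normalized rules elsewhere. Lemma D.2 gives $\mathrm{OPT}_\Delta\ge\min\{\alpha,K\}$.

Now let $e$ be an $\epsilon$-best response to any normalized policy. Since $\phi_t\ge|x_t|=1$, every action used in round $t$ gains at least $(1-\epsilon T)\phi_t$. Apply Lemma D.1 with $\delta=\epsilon T$, so that $\beta=\frac13$. A round that admits $v$ has $\frac23\phi_t\le x_t(v)\le1$, and hence $1\le\phi_t\le\frac32$. Inequality (12) would require $\phi_t\ge2\phi_{t'}$, so it always fails. Therefore $U(e)\le\alpha$.

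Exact best responses are $\epsilon$-best responses. Taking $K=N$ thus gives $\mathrm{OPT}_\Delta=\alpha$ with $T=12N$, and (H2) completes part 2.

For general $K$, an $\epsilon$-best response of value at least $(1-\epsilon)\mathrm{OPT}_\Delta$ has value above $K-1$ if and only if $\alpha\ge K$. Since $1/\sqrt\epsilon=\Theta(K)$, (H1) gives part 4. ∎
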